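# Best Approximation with Prescribed Norm: An Isomorphic Characterization of Hilbert Space

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $M$ is a real Banach space. The closed unit ball and the unit sphere of a subspace $L\neq\{0\}$ are denoted by $B_L$ and $U_L$. For $m\in M$ put

$$e(m,L)=\inf\{\|u-m\|:u\in U_L\}. \tag{1.1}$$

A *best approximation* to $m$ from $L$ will always mean an element of $U_L$ at which this infimum is attained. The problem was studied by Ross and Belford [13] for Haar subspaces and the Chebyshev norm, and by Watson [15] for finite-dimensional subspaces and an arbitrary norm.

Let $V(x)=\{v\in M^*:\|v\|\le1,\ v(x)=\|x\|\}$ be the set of subgradients of the norm at $x$. We call $u\in U_L$ *stationary* for $m$ if there are $v\in V(u-m)$, $w\in V(u)$ and a scalar $\mu$ such that

$$v(l)=\mu\,w(l)\qquad\forall\,l\in L. \tag{1.2}$$

Watson showed that every best approximation from a finite-dimensional subspace is stationary, and that (1.2) is sufficient when $\mu\le0$. The case $\mu>0$ is nonconvex, and a stationary point then need not be even a local solution.

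One might expect this difficulty to disappear when the error is small, at least for well-behaved norms. Let $\delta(L)\in[0,\infty]$ be the largest $\delta$ such that every $m$ with $e(m,L)<\delta$ has exactly one best approximation. This is the reach of $U_L$ in the sense of Federer [5]. For a closed subspace of a Hilbert space, normalizing the orthogonal projection shows that $\delta(L)\ge1$.

Our main result is a converse.

*If $\delta(L)>0$ for every closed subspace $L\ne\{0\}$, then $M$ is isomorphic to a Hilbert space* (Theorem 2).

No lower bound common to all $L$ is assumed. Neither is any smoothness of the norm, or any continuity of the best approximation. By contrast, when the norm is not prescribed, existence and uniqueness hold for every closed subspace of every strictly convex reflexive space.

In dimension at least three we also determine exactly the norms for which $\delta(L)$ is bounded away from zero. They are the norms whose moduli of convexity and smoothness are both of power type 2. They are also the norms for which (1.2) characterizes the unique solution whenever the error is below a fixed level (Theorem 1). Finally, for the polynomials of degree at most $n\ge1$ in $L_p[-1,1]$, we show that $\delta(L)>0$ precisely when $2-1/n<p\le2$.

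Chui and Smith [3] proved uniqueness near regular finite-dimensional $C^2$ manifolds in Hilbert space, and showed that it can fail in uniformly smooth spaces. Sets of positive reach in Banach spaces are treated by Balashov and Ivanov [1]. The closest earlier characterization known to us follows from work of Lindenstrauss [10] and of Lindenstrauss and Tzafriri [11]: a reflexive space is isomorphic to a Hilbert space if every closed subspace admits a uniformly continuous nearest point map. That argument rests on uniform continuity, whereas here even continuity is not given. The same obstacle is familiar from the study of Chebyshev sets (Klee [8]), and it is dealt with in Section 3.

The link between uniqueness and (1.2) is provided by the following lemma. It is a criterion for one convex set to slide freely inside another; compare [14, Section 3.2].

LEMMA 1. *Let $M$ be strictly convex, let $L$ be finite-dimensional, and let $0<t\le1/6$. Let $u\in U_L$ satisfy* (1.2) *with $\mu>0$ and $\|u-m\|=t$. Suppose that every $m'$ with $e(m',L)=t$ and $w(m')\ge1/2$ has only one best approximation. Then*

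$$C=\{l\in L:\|l-m\|\le t\}\subset B_L .$$

*Proof.* For $c\in C$ we have $v(c-m)\le t=v(u-m)$, and so $w(c)\le1$ by (1.2). The set

$$D=\{l\in L:C+l\subset B_L\}$$

is compact. It contains $-2tu$, since $\|c-u\|\le2t$ on $C$. Let $l$ maximize $w$ on $D$. If $w(l)\ge0$, then $u+l\in B_L$ and $w(u+l)\ge1$. Strict convexity gives $l=0$, which is the required result.

Suppose then that $w(l)<0$, and put $m'=m+l$, so that $w(m')\ge1-3t\ge1/2$. No point of $U_L$ is at distance less than $t$ from $m'$, for a slightly larger multiple of it would belong to $C+l\subset B_L$. Thus any points of $(C+l)\cap U_L$ are best approximations to $m'$, with error $t$. There is at least one such point, since otherwise $l$ would be interior to $D$. By hypothesis there is exactly one, say $u'$.

Now $w(u')\le1+w(l)<1$, so there is $y\in L$ with $\|y\|<1$ and $w(y)>w(u')$. If $x\in C+l$ and $\|x-u'\|<1-\|y\|$, then for $0<\varepsilon<1$

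$$x+\varepsilon(y-u')=(1-\varepsilon)x+\varepsilon(y+x-u')\in B_L .$$

The remaining points of $C+l$ form a compact subset of the interior of $B_L$. Hence $l+\varepsilon(y-u')\in D$ for small $\varepsilon>0$, contrary to the choice of $l$. ∎

## 2. CONDITIONS FOR A UNIQUE BEST APPROXIMATION

If $\delta(L)>0$ for all two-dimensional $L$, then $M$ is strictly convex. For suppose that $\|u\|=\|u\pm h\|=1$ with $h\ne0$. Then, for $0<t<1$, both $u$ and $u+th$ are best approximations to $(1-t)u$ from $\operatorname{span}\{u,h\}$, with error $t$.

For a unit vector $u$ in any normed space, put

$$\omega(u,h)=\|u+h\|-1 .$$

We write $u\perp h$ if $\omega(u,sh)\ge0$ for all real $s$. By the Hahn–Banach theorem, this holds if and only if some subgradient at $u$ vanishes at $h$. The function $\omega(u,\cdot)$ is convex, and if $u\perp h$ then $\omega(u,sh)$ is nondecreasing for $s\ge0$.

For use in Section 3, the next result is stated for quotient spaces. Let $F\subset Y$ be closed subspaces of $M$, with $\dim F<\infty$. We call the pair $(F,Y)$ *$t$-regular* if the best approximation to $m$ from $L$ is unique whenever

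$$F\subset L\subset Y,\qquad \dim L/F=2,\qquad \operatorname{dist}(m,F)\ge\tfrac12,\qquad e(m,L)=t. \tag{2.1}$$

LEMMA 2. *Let $M$ be strictly convex, and let $(F,Y)$ be $t$-regular, where $0<t\le1/6$. Then $X=Y/F$ is strictly convex, and*

$$\omega(u,th/2)\le\omega(r,h) \tag{2.2}$$

*for all $u,r\in U_X$ and $h\in X$ such that $u\perp h$, $r\perp h$, $\|u-r\|\le1/2$ and $\|h\|\le1/2$.*

*Proof.* Each element of $X$ has a representative of the same norm, so $X$ is strictly convex.

We may suppose that $h\ne0$. Choose representatives $u_0,r_0,h_0\in Y$ with $\|u_0\|=\|r_0\|=1$. By the Hahn–Banach theorem there are $w\in V(u_0)$ and $v\in V(r_0)$ which vanish on $F$ and at $h_0$. On $L=F+\operatorname{span}\{u_0,h_0\}$ we have $v=\mu w$, where

$$\mu=v(u_0)\ge1-\|u-r\|>0 .$$

Since $w(m')\ge1/2$ implies $\operatorname{dist}(m',F)\ge1/2$, Lemma 1 applies to $m=u_0-tr_0$. Thus $\|u_0+tx\|\le1$ whenever $x\in L$ and $\|r_0+x\|\le1$. As $F\subset L$, this passes to the quotient:

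$$x\in\operatorname{span}\{u,h\},\quad\|r+x\|\le1\quad\Longrightarrow\quad\|u+tx\|\le1. \tag{2.3}$$

Define $\alpha\in[0,1/2]$ by $\alpha/(1-\alpha)=2\omega(r,h)$, and take $x=(1-\alpha)h-\alpha u$. Then

$$\|r+x\|\le(1-\alpha)\|r+h\|+\alpha\|r-u\|\le1 .$$

By (2.3), $\|u+t(1-\alpha)h\|\le1+t\alpha$. Since $1-\alpha\ge1/2$ and $t\alpha\le\omega(r,h)$, we obtain (2.2). ∎

Inequality (2.2) only compares the bending of the sphere at two points in a direction tangent at both. In three or more dimensions it nevertheless forces absolute bounds.

LEMMA 3. *Let $X$ be a strictly convex normed space of dimension at least three, let $0<t\le1/6$, and suppose that* (2.2) *holds under the conditions stated in Lemma* 2. *Then there are $a,b>0$, depending only on $t$, such that*

$$a\|x-u\|^2\le1-w(x)\le b\|x-u\|^2\qquad\forall\,u,x\in U_X,\ w\in V(u). \tag{2.4}$$

*Proof.* The hypotheses pass to subspaces, so we may assume that $\dim X=3$. By John's theorem [7] there is an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, such that $\|x\|\le|x|\le\sqrt3\,\|x\|$. Moreover, there are finitely many points $r_i$ with $\|r_i\|=|r_i|=1$, and numbers $c_i>0$, such that

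$$x=\sum c_i(x,r_i)\,r_i\quad\forall\,x\in X,\qquad \sum c_i=3. \tag{2.5}$$

The only subgradient at $r_i$ is $(\cdot,r_i)$.

(i) *Removal of the restriction on $\|u-r\|$.* Fix $h\ne0$ and let $\Gamma=\{u\in U_X:u\perp h\}$. By strict convexity, the point of least norm on the line $x+\mathbb Rh$ is unique, and so depends continuously on $x$. Normalize this point, and let $x$ run over the unit circle of a plane complementary to $h$. This exhibits $\Gamma$ as a continuous image of a circle.

Any two points of $\Gamma$ are therefore joined by a finite chain in $\Gamma$ with steps of norm at most $1/2$. In a shortest chain, the points of even index are at mutual distances greater than $1/2$. Comparison of volumes shows that there are at most $5^3$ of them, so the chain has fewer than 250 steps. With $\eta=(t/2)^{250}$, repeated use of (2.2) gives

$$\omega(u,\eta h)\le\omega(r,h)\qquad\text{whenever }u\perp h,\ r\perp h,\ \|h\|\le\tfrac12. \tag{2.6}$$

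(ii) *An upper bound.* Let $u\perp h$. Choose $w\in V(u)$ with $w(h)=0$, and let $\nu$ be a Euclidean unit normal to $\ker w$. Write $h$ as a vector product $y\times\nu$ with $|y|=|h|$. By (2.5),

$$h=\sum\frac{c_i}{3}\,h_i,\qquad h_i=3(y,r_i)\,r_i\times\nu .$$

Here $|h_i|\le3|h|$, and both $u\perp h_i$ and $r_i\perp h_i$. If $|h|\le\eta/6$, then (2.6) gives

$$\omega(u,h_i)\le\omega(r_i,h_i/\eta)\le|r_i+h_i/\eta|-1\le\frac{9|h|^2}{2\eta^2},$$

and the same bound holds for $\omega(u,h)$ by convexity. For larger $h$ we use $\omega(u,h)\le|h|$. In either case

$$\omega(u,h)\le6\eta^{-2}|h|^2\qquad\text{whenever }u\perp h. \tag{2.7}$$

(iii) *A lower bound.* Let $r\perp k$, where $|k|=1$. We first find a direction close to $k$ in which the sphere is curved at some point. Take a two-dimensional subspace $\Pi$ containing $k$, and $n\in\Pi$ with $|n|=1$ and $(n,k)=0$. For $0<\theta\le1/2$, let $u$ be a point of $B_\Pi$ at greatest Euclidean distance from $-n/\theta$, and write

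$$u+n/\theta=Rn',\qquad R>0,\quad|n'|=1 .$$

Then $\|u\|=1$, $R\le2/\theta$ and $|n'-n|\le2\theta|u|\le4\theta$. The rotation of $\Pi$ which takes $n$ to $n'$ takes $k$ to a vector $k'$ with $|k'-k|\le4\theta$. Since $(\cdot,n')$ supports $B_\Pi$ at $u$, we have $u\perp k'$.

Let $0<\sigma\le1$, and put $\gamma=\omega(u,\sigma k')\in[0,1]$ and $d=(\sigma k'-\gamma u)/(1+\gamma)$. Then $u+d\in B_\Pi$, so that $|Rn'+d|\le R$. Hence

$$|d|^2\le-2R(n',d)\le8\gamma/\theta .$$

It follows that $\sigma\le2|d|+2\gamma\le8\sqrt{\gamma/\theta}$, that is,

$$\omega(u,\sigma k')\ge\theta\sigma^2/64. \tag{2.8}$$

We now carry this estimate back to $r$. Let $z$ be a unit vector at which a nonzero functional vanishing on $\Pi$ attains its norm. Then $z\perp h$ for every $h\in\Pi$. For $0<s\le1/2$, we obtain from (2.6), convexity and (2.7)

$$\begin{aligned}
\omega(u,\eta^2sk'/2)&\le\omega(z,\eta sk'/2)\\
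&\le\tfrac12\,\omega(z,\eta sk)+\tfrac12\,\omega\bigl(z,\eta s(k'-k)\bigr)\\
&\le\omega(r,sk)+48\theta^2s^2 .
\end{aligned}$$

By (2.8) the left side is at least $\theta\eta^4s^2/256$. The choice $\theta=\eta^4/(256\cdot96)$ therefore gives

$$\omega(r,sk)\ge48\theta^2s^2,\qquad0<s\le\tfrac12. \tag{2.9}$$

(iv) *Conclusion.* By (2.7), (2.9) and monotonicity, there are $a_0,b_0>0$, depending only on $t$, such that

$$a_0\|h\|^2\le\omega(u,h)\le b_0\|h\|^2\qquad\text{whenever }u\perp h,\ \|h\|\le3 .$$

Let $u,x,w$ be as in (2.4), and put $\varepsilon=1-w(x)$, so that $0\le\varepsilon\le\|x-u\|$. If $\varepsilon>1/2$, then both $\varepsilon$ and $\|x-u\|$ lie in $[1/2,2]$, and (2.4) holds with absolute constants. Otherwise $x=(1-\varepsilon)(u+h)$, where $w(h)=0$, $\|h\|\le3$ and $\omega(u,h)=\varepsilon/(1-\varepsilon)$. Since $x-u=(1-\varepsilon)h-\varepsilon u$, we have

$$\|x-u\|\le\|h\|+\varepsilon\le\bigl(\sqrt{2/a_0}+1\bigr)\sqrt\varepsilon,\qquad \varepsilon\le b_0\|h\|^2\le16b_0\|x-u\|^2 .$$

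This proves (2.4). ∎

The opposite direction uses a standard midpoint argument.

LEMMA 4. *Let $L$ be closed, and suppose that for some $\alpha,\beta>0$*

$$1-\|\tfrac12(x+y)\|\ge\alpha\|x-y\|^2\qquad\text{for }x,y\in B_M\text{ with }x-y\in L, \tag{2.10}$$

$$1-\|\tfrac12(x+y)\|\le\beta\|x-y\|^2\qquad\text{for }x,y\in U_L. \tag{2.11}$$

*Then $\delta(L)\ge\min(1,\alpha/\beta)$.*

*Proof.* Let $e(m,L)<t<\min(1,\alpha/\beta)$, and let $x,y\in U_L$ be within $t$ of $m$. Their midpoint $z$ is not zero. Apply (2.10) to $(x-m)/t$ and $(y-m)/t$, and (2.11) to $x$ and $y$. The element $z/\|z\|$ then shows that

$$e(m,L)\le\|z-m\|+1-\|z\|\le t-(\alpha/t-\beta)\|x-y\|^2 .$$

Letting $t$ decrease to $e(m,L)$, we see that every minimizing sequence is a Cauchy sequence. This gives existence and uniqueness. ∎

THEOREM 1. *Let $\dim M\ge3$. The following are equivalent.*

(i) *There is $\delta>0$ such that $\delta(L)\ge\delta$ for all two-dimensional subspaces $L$.*

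(ii) *There is $\delta>0$ such that $\delta(L)\ge\delta$ for all closed subspaces $L\ne\{0\}$.*

(iii) *There is $\delta>0$ such that, for all $L$ and $m$, any stationary $u\in U_L$ with $\|u-m\|<\delta$ is the unique best approximation to $m$.*

(iv) *The inequalities* (2.4) *hold in $M$ for some $a,b>0$.*

*When these conditions hold, $M$ is isomorphic to a Hilbert space, and its Banach–Mazur distance from that space is bounded in terms of the $\delta$ in* (i) *alone.*

*Proof.* If (i) holds, then $M$ is strictly convex and $(\{0\},M)$ is $t$-regular for $t=\min(\delta/2,1/6)$. Lemmas 2 and 3 give (iv), with $a,b$ depending only on $\delta$.

Assume (iv). Taking $x=-u$ shows that $a\le1/2\le b$. The left inequality in (2.4) therefore holds at $x=0$, and by convexity it holds for all $x\in B_M$. Given $x,y\in B_M$, choose $u\in U_M$ with $x+y=\|x+y\|u$, and $w\in V(u)$. Then

$$2-\|x+y\|=(1-w(x))+(1-w(y))\ge\tfrac12a\|x-y\|^2. \tag{2.12}$$

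If $x,y\in U_M$ and $w\in V(x)$, then $2-\|x+y\|\le1-w(y)\le b\|x-y\|^2$. Lemma 4 now gives (ii) with $\delta=a/(2b)$.

Still assuming (iv), let $u$ satisfy (1.2) with $t=\|u-m\|<a/b$. We may suppose that $t>0$, and we note that $\mu=v(u)\le1$. Let $x\in U_L$ and $\|x-m\|\le t$. The left inequality in (2.4), applied to $(u-m)/t$ and $(x-m)/t$, gives

$$\frac at\|x-u\|^2\le v(u-x)=\mu(1-w(x))\le b\|x-u\|^2 .$$

Thus $x=u$, which proves (iii).

Clearly (ii) implies (i). So does (iii), since best approximations from a two-dimensional subspace exist, and are stationary by [15, Theorems 1 and 2].

For the last assertion, let $u\in U_M$, $w\in V(u)$, $\|h\|\le1/2$ and $z=u\pm h$. Since $\bigl\|z/\|z\|-u\bigr\|\le2\|h\|$, (2.4) gives $\|z\|-w(z)\le6b\|h\|^2$. Adding the two cases,

$$\|u+h\|+\|u-h\|-2\le12b\|h\|^2. \tag{2.13}$$

By (2.12) and (2.13), the moduli of convexity and smoothness are of power type 2. Such a space has cotype 2 and type 2 [12, Theorem 1.e.16], with constants depending only on $a$ and $b$. By Kwapień's theorem [9], a space of type 2 and cotype 2 is isomorphic to a Hilbert space, with a bound depending only on these constants. ∎

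*Remark.* Conversely, moduli of power type 2 imply (iv). Indeed, with $h=x-u$,

$$2-\|x+u\|\le1-w(x)\le\|u+h\|+\|u-h\|-2 .$$

The restriction on the dimension is necessary, since every strictly convex plane satisfies (i) with $\delta=1$.

## 3. A CHARACTERIZATION OF HILBERT SPACE

We now assume only that each $\delta(L)$ is positive. The first step is to obtain a common lower bound on a suitable family of subspaces. A reduction with the same purpose was made for complemented subspaces by Davis, Dean and Singer [4]. Here a failure of existence or uniqueness may disappear when the subspace is enlarged, and so we work downwards through subspaces of finite codimension.

We shall use the fact that the distance from a unit vector to $U_L$ is at most twice its distance to $L$.

LEMMA 5. *Let $M$ be infinite-dimensional, and let $\delta(L)>0$ for every closed $L\ne\{0\}$. Then $M$ is reflexive. Further, there exist $\delta>0$, a finite-dimensional subspace $F$, and a closed subspace $Y\supset F$ of finite codimension, such that $\delta(L)\ge\delta$ for every closed $L$ of finite codimension with $F\subset L\subset Y$.*

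*Proof.* If $M$ is not reflexive, then by James's theorem [6] some functional does not attain its norm. Let $L$ be its kernel and let $m_0\notin L$. The distance $d=\operatorname{dist}(m_0,L)$ is then not attained. Choose $g_n\in L$ with $\|g_n-m_0\|\to d$, and fix $l\in L$ of large norm. Along a subsequence, $\|l+g_n\|\to\rho>0$. The element $m=(l+m_0)/\rho$ is at distance $d/\rho$ from $L$, and this distance is not attained. Normalizing $l+g_n$ shows that $e(m,L)=d/\rho$. Since $\rho$ can be made arbitrarily large, $\delta(L)=0$, a contradiction.

Next, let $u_n\in U_L$ be a minimizing sequence for $m$, with weak limit $z$. If $L'$ is a closed subspace of finite codimension in $L$ and $z\in L'$, then $\operatorname{dist}(u_n,L')\to0$. Hence

$$e(m,L')=e(m,L). \tag{3.1}$$

Suppose that the second assertion is false. Starting from $F_0=\{0\}$ and $Y_0=M$, we construct increasing finite-dimensional subspaces $F_k$ and decreasing closed subspaces $Y_k\supset F_k$ of finite codimension. At stage $k$, choose $Y_k$ with $F_{k-1}\subset Y_k\subset Y_{k-1}$ and $\delta(Y_k)<1/k$. There is an $m_k$ with $e_k=e(m_k,Y_k)<1/k$ which has either at least two best approximations from $Y_k$, or none.

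In the first case, adjoin two best approximations to $F_{k-1}$. In the second, adjoin the weak limit of a weakly convergent minimizing sequence. These choices and (3.1) ensure that $e(m_j,Y_k)=e_j$ for all $j\le k$. Complete the definition of $F_k$ by adjoining, for each $j\le k$, an element of $U_{Y_k}$ within $e_j+1/k$ of $m_j$.

The closed subspace $L=\bigcap Y_k$ contains every $F_k$, so $e(m_j,L)=e_j$ for all $j$. The best approximations to $m_j$ from $L$ are thus those from $Y_j$ which belong to $L$. There are at least two of them, or none. Hence $\delta(L)=0$, a contradiction. ∎

Lemma 2 requires uniqueness in finite-dimensional subspaces. The passage to these is made by the following result, in which the assumption of existence takes the place of continuity. A *flat* will mean a closed affine subspace of finite codimension.

LEMMA 6. *Let $\varphi$ be a real Lipschitz function on an infinite-dimensional reflexive space, and let $\{\varphi<\delta\}$ be bounded. Suppose that $\varphi$ has exactly one minimizer on each flat on which its infimum is less than $\delta$. Then $K_t=\{\varphi<t\}$ is convex for every $t<\delta$.*

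*Proof.* Let $A$ be such a flat, with minimizer $\xi^*$. We first show that every minimizing sequence in $A$ converges weakly to $\xi^*$. Otherwise a subsequence has a weak limit $\zeta\in A$ with $\zeta\ne\xi^*$. Choose a closed hyperplane $A'$ of $A$ which contains $\zeta$ but not $\xi^*$. The distance from the subsequence to $A'$ tends to zero, so $\varphi$ has the same infimum on $A'$ as on $A$. Its minimizer on $A'$ is then a second minimizer on $A$, which is impossible.

Let $G_t$ be the convex hull of $K_t$. It is bounded and open. We claim that

$$\varphi=t\quad\text{on }\partial G_t,\qquad t<\delta. \tag{3.2}$$

Let $\xi\in\partial G_t$, and choose a continuous linear functional $f$ with $f<c=f(\xi)$ on $G_t$. Then $\sup_{K_t}f=c$, and $\varphi\ge t$ on the flat $A=\{f=c\}$. For any sequence in $K_t$ along which $f\to c$, the distance to $A$ tends to zero. Hence $\inf_A\varphi=t$, and every such sequence converges weakly to the minimizer $\xi^*$ on $A$.

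Since $K_t$ is bounded, it follows that for each continuous linear functional $g$ and each $\varepsilon>0$ there is a constant $C$ with

$$|g(\zeta)-g(\xi^*)|\le\varepsilon+C\,(c-f(\zeta))\qquad\forall\,\zeta\in K_t .$$

This inequality extends to the closed convex hull of $K_t$. Taking $\zeta=\xi$ gives $|g(\xi)-g(\xi^*)|\le\varepsilon$. Thus $\xi=\xi^*$, and (3.2) is proved.

Now let $\xi\in G_t$, and put $s=\inf\{\tau:\xi\in G_\tau\}$. Convex combinations involve only finitely many points, so $s<t$ and $\xi\notin G_s$. The closed, bounded, convex set

$$N=\bigcap_{s<\tau<\delta}\overline{G_\tau}$$

contains $\xi$. If $\zeta\in\partial N$ and $\zeta'\notin N$, then the segment $[\zeta,\zeta']$ meets $\partial G_\tau$ for all $\tau>s$ sufficiently close to $s$. Since $\zeta'$ may be arbitrarily close to $\zeta$, (3.2) shows that $\varphi=s$ on $\partial N$.

Take a closed hyperplane $A$ through $\xi$ which misses the open convex (possibly empty) set $G_s$. Then $\varphi\ge s$ on $A$. If $\xi$ were interior to $N$, a line through $\xi$ in $A$ would meet $\partial N$ in two points, and both would minimize $\varphi$ on $A$. Therefore $\xi\in\partial N$ and $\varphi(\xi)=s<t$. Thus $G_t=K_t$. ∎

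THEOREM 2. *Let $M$ be a real Banach space. Suppose that for each closed subspace $L\neq\{0\}$ there is $\delta_L>0$ such that every $m\in M$ with $e(m,L)<\delta_L$ has exactly one best approximation of unit norm from $L$. Then $M$ is isomorphic to a Hilbert space.*

*Proof.* We may assume that $M$ is infinite-dimensional. It is strictly convex, as noted at the start of Section 2. Take $F,Y,\delta$ from Lemma 5, with $\delta\le1/6$, and fix $0<t<\delta$. We show that $(F,Y)$ is $t$-regular.

Let $L$ and $m$ satisfy (2.1). Choose $w\in M^*$ of norm one which vanishes on $F$ and has $w(m)\ge1/2$. Then

$$\|u-m\|<\delta\quad\Longrightarrow\quad w(u)>\tfrac13. \tag{3.3}$$

In particular, $w$ does not vanish on $L$. Regard $w$ as a functional on $Y/F$, and let

$$H=\{\xi\in Y/F:w(\xi)=1\}.$$

This is a translate of an infinite-dimensional reflexive space. For a nonempty affine subspace $A$ of $H$, let $L_A$ be the inverse image in $Y$ of the linear span of $A$. Define

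$$\varphi(\xi)=e(m,L_{\{\xi\}}),\qquad\xi\in H .$$

The infimum defining $\varphi(\xi)$ is attained, because $L_{\{\xi\}}$ is finite-dimensional.

A unit vector $u\in L_{\{\xi\}}$ has image $w(u)\xi$ in $Y/F$, and so lies within $\|\xi-\zeta\|$ of $L_{\{\zeta\}}$. Hence $\varphi$ is Lipschitz with constant 2. By (3.3), $\varphi(\xi)<\delta$ implies $\|\xi\|\le3$. Again by (3.3), a unit vector of $L_A$ at distance less than $\delta$ from $m$ belongs to $L_{\{\xi\}}$ for exactly one $\xi\in A$. Consequently

$$e(m,L_A)=\inf_A\varphi\qquad\text{whenever either side is less than }\delta. \tag{3.4}$$

If $A$ is a flat in $H$, then $L_A$ is closed, has finite codimension, and lies between $F$ and $Y$. Thus $\delta(L_A)\ge\delta$, and $\varphi$ has exactly one minimizer on $A$ whenever $\inf_A\varphi<\delta$. By Lemma 6, the open subset $K_t=\{\varphi<t\}$ of $H$ is convex.

We have $L=L_{A_0}$, where $A_0=(L/F)\cap H$, and $A_0$ misses $K_t$ by (3.4). By the Hahn–Banach theorem, $A_0$ lies in a closed hyperplane $A$ of $H$ which also misses $K_t$. Then $L\subset L_A$ and $e(m,L_A)=t$. Every best approximation to $m$ from $L$ is therefore a best approximation from $L_A$, and the latter is unique. This proves $t$-regularity.

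By Lemmas 2 and 3, the space $Y/F$ satisfies (2.4). By Theorem 1, it is isomorphic to a Hilbert space. So is $M$, being isomorphic to the direct sum of $Y/F$ and a finite-dimensional space. ∎

*Remark.* It follows that a Banach space can be given an equivalent norm with the property in Theorem 2 if and only if it is isomorphic to a Hilbert space. In particular, no renorming of $\ell_p$ or $L_p[-1,1]$ with $p\ne2$ has this property.

## 4. EXAMPLES

The first example shows that the loss of uniqueness already occurs for polynomials of fixed degree. The second shows that infinite-dimensional subspaces are needed in Theorem 2. Integrals are taken over $[-1,1]$ with respect to $dx/2$ unless limits are shown.

EXAMPLE 1. *Let $M=L_p[-1,1]$, $1\le p\le\infty$, and let $L$ consist of the polynomials of degree at most $n$, where $n\ge1$. Then $\delta(L)>0$ if and only if*

$$2-1/n<p\le2. \tag{4.1}$$

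Put $Q(f,h)=\int|f|^{p-2}h^2$, and suppose first that (4.1) holds. For $1<p\le2$ the modulus of convexity of $L_p$ is of power type 2 [12, Section 1.e], which gives (2.10). By the Remez inequality [2, Section 5.1], for $0\ne f\in L$ the set $\{|f|\le\varepsilon\|f\|_\infty\}$ has measure at most $C\varepsilon^{1/n}$. Since $n(2-p)<1$, it follows that $Q(f,h)\le C'\|h\|^2$ for $f,h\in L$ with $\|f\|\ge1/2$. If $z\pm h\in U_L$ and $\|h\|\le1/2$, then

$$2(1-\|z\|)\le2-2\|z\|^p=p(p-1)\int_{-1}^1(1-|s|)\,Q(z+sh,h)\,ds\le2C'\|h\|^2 .$$

For larger $h$, (2.11) is trivial. Lemma 4 gives $\delta(L)>0$.

Conversely, let $1<p<\infty$ and $\delta(L)>0$, and fix $0<t<\min(\delta(L),1/6)$. The subgradient at a unit vector $f$ is $Jf=|f|^{p-1}\operatorname{sgn}f$. Suppose that $u\in U_L$, $r\in U_M$ and $h\in L$ satisfy

$$\int lJr=\mu\int lJu\quad\forall\,l\in L,\qquad\mu>0,\qquad\int hJu=0 .$$

If $p<2$, suppose also that $|r|=1$ almost everywhere. For any $c>(p-1)Q(r,h)/(2\mu)$ and small $|s|$,

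$$\|r+sh-cs^2u\|^p=1+p\left(\tfrac12(p-1)Q(r,h)-\mu c\right)s^2+o(s^2)\le1 .$$

Lemma 1, with $m=u-tr$, gives $\|u+tsh\|\le1+tcs^2$. Add the $p$th powers of these inequalities for $\pm s$, subtract 2, divide by $s^2$, and apply Fatou's lemma. This yields $(p-1)t\,Q(u,h)\le2c$, and hence

$$t\mu\,Q(u,h)\le Q(r,h). \tag{4.2}$$

We use Lyapunov's convexity theorem in the following form. Given finitely many integrable functions $f_i$ and a measurable $g$ with $0\le g\le1$, there is a measurable set $E$ with $\int_Ef_i=\int gf_i$ for all $i$.

If $p>2$, take $u=1$, $h=x$ and $0<\varepsilon<1$. Choose $E$ so that $\int_Ef=\varepsilon\int f$ for $f\in L$ and for $f=x^2$, and put $r=\varepsilon^{-1/p}\chi_E$. Then $\mu=\varepsilon^{1/p}$ and $Q(r,h)=\varepsilon^{2/p}Q(u,h)$. Thus (4.2) fails for small $\varepsilon$.

If $1<p\le2-1/n$, take $u=x^n/\|x^n\|$ and $h=1-u\int Ju$. Since $h(0)=1$, we have $Q(u,h)=\infty$. Lyapunov's theorem supplies a suitable $r$ with values $\pm1$ and $\mu=1/\|Ju\|_\infty$. For this $r$, $Q(r,h)$ is finite, and (4.2) fails again.

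Finally, let $m$ be the constant $1-t$, where $0<t<1$, and let $0\le s\le t$. The functions $1+sx$ are all best approximations when $p=1$, and the functions $1-s(1+x)$ are all best approximations when $p=\infty$. In both cases the error is $t$, so that $\delta(L)=0$.

EXAMPLE 2. Let $M=L_4[-1,1]$, with the equivalent norm given by $\|f\|^2=\|f\|_4^2+\|f\|_2^2$. By convexity and the Cauchy–Schwarz inequality,

$$\|z\|_4^2\le\tfrac12\bigl(\|z+h\|_4^2+\|z-h\|_4^2\bigr)\le\Bigl(\int z^4+6z^2h^2+h^4\Bigr)^{1/2}\le\|z\|_4^2+3\|h\|_4^2 .$$

Consequently

$$\|h\|_2^2\le\tfrac12\bigl(\|z+h\|^2+\|z-h\|^2\bigr)-\|z\|^2\le3\|h\|^2 .$$

On a finite-dimensional subspace $L$ the norms $\|\cdot\|_2$ and $\|\cdot\|$ are equivalent, so (2.10) and (2.11) hold. Thus $\delta(L)>0$ for every finite-dimensional $L$. However, $M$ is not isomorphic to a Hilbert space. By Theorem 1, the numbers $\delta(L)$ have infimum zero already over the two-dimensional subspaces. By Theorem 2, there is a closed infinite-dimensional subspace with $\delta(L)=0$.

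## REFERENCES

1. M. V. Balashov and G. E. Ivanov, Weakly convex and proximally smooth sets in Banach spaces, *Izv. Math.* **73** (2009), 455–499.
2. P. Borwein and T. Erdélyi, "Polynomials and Polynomial Inequalities," Springer-Verlag, New York, 1995.
3. C. K. Chui and P. W. Smith, Unique best nonlinear approximation in Hilbert spaces, *Proc. Amer. Math. Soc.* **49** (1975), 66–70.
4. W. J. Davis, D. W. Dean, and I. Singer, Complemented subspaces and Λ systems in Banach spaces, *Israel J. Math.* **6** (1968), 303–309.
5. H. Federer, Curvature measures, *Trans. Amer. Math. Soc.* **93** (1959), 418–491.
6. R. C. James, Characterizations of reflexivity, *Studia Math.* **23** (1964), 205–216.
7. F. John, Extremum problems with inequalities as subsidiary conditions, *in* "Studies and Essays Presented to R. Courant," pp. 187–204, Interscience, New York, 1948.
8. V. Klee, Convexity of Chebyshev sets, *Math. Ann.* **142** (1961), 292–304.
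9. S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, *Studia Math.* **44** (1972), 583–595.
10. J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.* **11** (1964), 263–287.
11. J. Lindenstrauss and L. Tzafriri, On the complemented subspaces problem, *Israel J. Math.* **9** (1971), 263–269.
12. J. Lindenstrauss and L. Tzafriri, "Classical Banach Spaces II," Springer-Verlag, Berlin, 1979.
13. M. D. Ross and G. G. Belford, Characterisation of best Chebyshev approximations with prescribed norm, *J. Approximation Theory* **16** (1976), 315–328.
14. R. Schneider, "Convex Bodies: The Brunn–Minkowski Theory," 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
15. G. A. Watson, Best approximation with prescribed norm, *J. Approximation Theory* **29** (1980), 132–143.
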